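\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newcommand{\GPA}{\textsc{Accessibility}}
\newcommand{\dist}{\operatorname{dist}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{Reaching the higher of two peaks is PSPACE-complete\\
on windmills and books of valued constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A strict local search follows an ascent in a fitness landscape.
Cohen, Jeavons, Kaznatcheev, van Marle and Vazquez Alferez recently showed that binary Boolean valued constraints of treedepth three allow exponentially long ascents, although a linear ascent to some peak always exists.
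We ask whether the long ascents ever lead to a peak that the short ones miss, and how hard it is to tell where they lead.
We answer this for \emph{windmills} (triangles sharing a vertex) and \emph{books} (triangles sharing an edge).
Both have treedepth three, and books have vertex cover number two.
On each class, and even for landscapes with exactly two local peaks, we prove that:
(1) deciding whether some ascent from a given assignment reaches the global peak is PSPACE-complete; and
(2) the global peak can be accessible while $2^{\Omega(n)}$ uphill steps are needed to collect even a $2^{-n}$ fraction of the available fitness gain on $n$ variables.
In contrast, (3) the decision problem is in P for stars and NP-complete for trees.
Thus treedepth three and vertex cover number two are the exact thresholds at which reaching an accessible global peak can take exponentially many steps.
\end{abstract}

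\section{Introduction}

The outcome of a local search depends on which improving moves it takes.
Let $f:\{0,1\}^V\to\mathbb Z$ be a \emph{fitness function} on $n=|V|$ Boolean variables.
A flip of one variable is \emph{uphill} if it strictly increases $f$.
A \emph{local peak} is an assignment with no uphill flip, and a \emph{global peak} is an assignment that maximizes $f$.
We call a sequence of uphill flips a \emph{partial ascent}, and an \emph{ascent} if it ends at a local peak.
A peak is \emph{accessible} from $x^0$ if some ascent from $x^0$ ends there.
The accessible peaks are the possible outputs of strict local search, taken over all rules for choosing among uphill flips.

Cohen et al.~\cite{CJKMV} found very simple landscapes in which this choice changes the running time from linear to exponential.
In their main example it need not change the result: the exponential ascent ends at a peak that is one uphill flip away from its start.
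One might therefore hope that in such simple landscapes every long ascent is a detour, so that each accessible peak is also accessible quickly.
Is this so, or are the long ascents sometimes the only way to the best peak?
And can we tell whether there is a way at all?

\begin{definition}
The problem \GPA{} takes a fitness function $f$ and an assignment $x^0$, and asks whether a global peak of $f$ is accessible from $x^0$.
\end{definition}

\subsection{Valued constraint graphs, windmills, and books}

We identify a \emph{binary Boolean valued constraint satisfaction problem} (VCSP) with its fitness function, a multilinear polynomial of degree at most two.
Its coefficients, or \emph{weights}, are integers written in binary.
The \emph{constraint graph} has vertex set $V$ and an edge for each quadratic monomial with non-zero weight.

A \emph{windmill} consists of disjoint edges and one \emph{centre} adjacent to all their endpoints.
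A \emph{book} consists of one edge, the \emph{spine}, and an independent set of \emph{leaves} adjacent to both ends of the spine.
The \emph{treedepth} of a graph is the least number of levels in a rooted forest on its vertices in which every edge of the graph joins an ancestor to a descendant.
The \emph{vertex cover number} is the least number of vertices that meet all edges.
Windmills and books have treedepth three and pathwidth two, and books have vertex cover number two.
On either class a global peak is easy to compute: try each value of the centre or spine and optimize the remaining pieces separately.

\subsection{Prior results on long ascents and reachability}

Whether the global peak is accessible is a standard question in evolutionary biology, where it is often studied for random landscapes~\cite{FKVK,Krug}.
In the worst case, on unrestricted constraint graphs, it is PSPACE-hard to find a peak that is accessible from a given assignment~\cite{PSY,SY}.
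There are also sparse instances in which all ascents from some assignment are exponential~\cite{MT,HHH}, including instances of pathwidth three~\cite{KV}.
In these results it is already difficult to reach any peak.

For starlike graphs, reaching some peak is easy.
Cohen et al.\ show that from every assignment there is an ascent of length at most $3n-1$ at treedepth three, and of length less than $2^k(n-k+1)$ at vertex cover number $k$~\cite[Theorems 11 and 13]{CJKMV}.
Kaznatcheev~\cite{Kaz} shows that for fixed $k$, greedy local search takes $O(n)$ steps and random ascent takes $O(n^2)$ expected steps.
These bounds do not specify which peak is reached.
For stars, Cohen et al.\ prove more: each accessible peak can be reached without flipping any variable twice~\cite[Lemma 8]{CJKMV}.
For trees, all ascents have length at most $\binom{n+1}{2}$~\cite{KCJ}.
The exponential ascents in~\cite{CJKMV} occur on windmills, and on instances with logarithmic vertex cover number and constraints of logarithmic arity.

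Results on related reachability problems would suggest that bounded treedepth helps.
Reconfiguration of graph homomorphisms~\cite{Wrochna} and reachability in synchronous dynamical systems~\cite{EGHK} are PSPACE-complete at bounded treewidth but tractable at bounded treedepth.

\subsection{Our contribution}

We show that ascents on a windmill or a book can carry out any polynomial-space computation, and that the global peak can be made to depend on the outcome.
Fixing the centre of a windmill leaves independent pairs of variables, so in that case a single variable is responsible for all of the difficulty.
Our results are as follows; see also Table~\ref{tab:summary}.
\begin{description}
\item[Proposition~\ref{prop:star} and Theorem~\ref{thm:tree}:] \GPA{} is in P for stars and NP-complete for trees.
\item[Theorems~\ref{thm:windmill} and~\ref{thm:book}:] Windmills and books with two peaks simulate walks through the satisfying assignments of a 3-CNF formula, using linearly many variables.
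\item[Theorem~\ref{thm:pspace}:] \GPA{} is PSPACE-complete for windmills and for books.
\item[Theorem~\ref{thm:long}:] On both classes, the shortest ascent to an accessible global peak can have length $2^{\Omega(n)}$.
\end{description}
One ingredient is an exponential ascent for binary constraints of vertex cover number two (Example~\ref{ex:registers}), which fills an entry left open in~\cite[Table 1]{CJKMV}.

\begin{table}[htb]
\centering
\begin{tabular}{l||c|c|c}
Constraint graph & Shortest ascent & Shortest ascent to an & \GPA \\
 & to some peak~\cite{CJKMV} & accessible global peak & \\
\hline
star & $O(n)$ & $O(n)$ \cite{CJKMV} & in P\\
tree & $O(n)$ & $O(n^2)$ \cite{KCJ} & NP-complete\\
windmill & $O(n)$ & $2^{\Theta(n)}$ & PSPACE-complete\\
book & $O(n)$ & $2^{\Theta(n)}$ & PSPACE-complete
\end{tabular}
\caption{Worst-case ascent lengths and the complexity of \GPA{} for binary Boolean VCSPs on $n$ variables.}
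\label{tab:summary}
\end{table}

Our landscapes have two scales.
At the fine scale, an exponential ascent acts as an \emph{engine} that makes the central variables flip back and forth.
At the coarse scale, each of these flips tests one subset-sum equation.
An ascent that passes all the tests stays level at the coarse scale.
An ascent that fails a test can do so only by gaining fitness, and it is then too high to take the one passage that leads to the global peak.

\section{Short ascents: stars and trees}

We begin with the classes that lie just below windmills and books.
A graph of treedepth at most two, or of vertex cover number at most one, is a disjoint union of stars.
The following is an algorithmic form of~\cite[Lemma 8]{CJKMV}.

\begin{proposition}\label{prop:star}
For disjoint unions of stars, \GPA{} is in P, and every positive instance has an ascent of length at most $2n$ to a global peak.
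\end{proposition}
\begin{proof}
Treat each star separately.
If some global peak agrees with $x^0$ on the centre, optimize the leaves one at a time.
Otherwise the centre must flip.
Until it does, each leaf can flip at most once, independently of the other leaves.
So the centre can be made to flip if and only if its flip is uphill after we make exactly those uphill leaf flips that increase its gain.
If it is, flip the centre and optimize the leaves.
\end{proof}

Subdividing one edge of a star already makes the problem hard.

\begin{example}\label{ex:tree}
\textbf{(Tree that tests one subset sum)}
Given positive integers $a_1,\dots,a_k$ and $B$, let
\[
f=\sum_{i=1}^k x_i(1+4a_ic)+(1-4B)c+y(5-4c)+p(2c-1)+Rq(2p-1)+Rz(1-2c),
\]
where $R$ exceeds the sum of the absolute weights in the terms without $R$.
The constraint graph is a star with centre $c$, together with the edge $pq$.
The unique global peak has $c=0$ and all other variables equal to $1$.
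We start from the all-zero assignment.
\end{example}

\begin{theorem}\label{thm:tree}
\GPA{} is NP-complete for trees.
\end{theorem}
\begin{proof}
On a tree, every ascent has length at most $\binom{n+1}{2}$~\cite[Theorem 6.1]{KCJ} and $\max f$ can be found by dynamic programming, so the problem is in NP.
For hardness, we show that the global peak in Example~\ref{ex:tree} is accessible if and only if some subset of the $a_i$ sums to $B$, which is NP-hard to decide~\cite{Karp}.
Write $s=\sum_i a_ix_i$.
Raising $c$ changes the fitness by
\[
\delta=4(s-B)+1-4y+2p-2Rz .
\]
Given a subset with sum $B$, raise its variables $x_i$, then raise $c,p,q,y$ in this order, lower $c$, and raise $z$ and the remaining $x_i$.
Each flip gains $1$ or $R$.

Conversely, take an ascent to the global peak.
The variable $q$ can rise only when $p=1$, so the first rise of $p$ needs $c=1$.
Hence $c$ rises and later falls.
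At its first rise, $p=0$ and $\delta>0$, which gives $z=0$ and $s\ge B$.
While $c=1$, the variable $z$ stays at $0$ and $s$ cannot decrease.
At the next fall of $c$, $\delta<0$ gives $s\le B$.
So $s=B$ at that time.
\end{proof}

\section{Encoding computations: subset sums and two scales}

In Example~\ref{ex:tree}, a rise and a fall of the centre test an equation once.
We will test one equation exponentially often, while restricting how its solution changes between tests.

\begin{definition}
A \emph{subset-sum system} consists of a finite set $I$ of \emph{items} with non-zero integer sizes $a_i$, a target $\alpha>0$, and an initial solution $S_0$.
Here $a(S)=\sum_{i\in S}a_i$, and a \emph{solution} is a set $S\subseteq I$ with $a(S)=\alpha$.
Let $N$ be the set of items of negative size.
A \emph{zigzag} of length $T$ is a sequence of solutions $S_0,S_1,\dots,S_T$ in which $S_t\subseteq S_{t+1}$ or $S_t\supseteq S_{t+1}$ for each $t<T$.
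It is \emph{successful} if $N\subseteq S_T$.
\end{definition}

Let $\varphi$ be a CNF formula with $m\ge2$ variables and $r$ clauses of at most three literals each, and let $\sigma,\tau$ be satisfying assignments.
Write $\dist(\sigma,\tau)$ for the least number of single-variable flips that take $\sigma$ to $\tau$ through satisfying assignments, or $\infty$ if this is impossible.
Gopalan, Kolaitis, Maneva and Papadimitriou~\cite{GKMP} proved that deciding whether $\dist(\sigma,\tau)<\infty$ is PSPACE-complete.

We translate their problem into zigzags by standard means.
Several equations are packed into the digits of one~\cite{Karp}, as Cardinal et al.~\cite{CDEHW} do for subset-sum reconfiguration with moves of bounded size.
Each flip is split into a removal and an addition, as in independent set reconfiguration~\cite{KMM}.

\begin{lemma}\label{lem:zigzag}
From $(\varphi,\sigma,\tau)$ we can compute in polynomial time a subset-sum system with $O(m+r)$ items, sizes of $O(m+r)$ bits, and $N\ne\emptyset$, such that:
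\begin{enumerate}
\item If $\dist(\sigma,\tau)<\infty$, then for some $k\le2^m$ there is a successful zigzag of the form
\begin{equation}\label{eq:zigzag}
S_0=U_0\supseteq A_1\subseteq U_1\supseteq A_2\subseteq\dots\supseteq A_k\subseteq U_k .
\end{equation}
\item Every successful zigzag has length at least $\dist(\sigma,\tau)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Identify an assignment with the set of its $m$ true literals.
List the following pairs as $(K_j,b_j)$ for $0\le j<h$:
\begin{itemize}
\item $(\{y,\neg y\},1)$ for each variable $y$;
\item $(K,|K|-1)$ for each clause, where $K$ is the set of negations of its literals;
\item $(\{\ell\},1)$ for each literal $\ell\in\tau$.
\end{itemize}
Call a set $L$ of literals \emph{legal} if $|L|\in\{m-1,m\}$ and $|L\cap K_j|\le b_j$ for all $j$.
The legal sets of size $m$ are exactly the satisfying assignments.
Put $\alpha=(m-1)6^h$ and create these items:
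\begin{itemize}
\item each literal $\ell$, with size $6^h+\sum_{j:\,\ell\in K_j}6^j$;
\item for each $j$, an ordered list of $b_j$ \emph{slack} items, each of size $-6^j$;
\item a \emph{toggle} of size $-6^h$;
\item a \emph{filler} of size $\sum_j(b_j-|\tau\cap K_j|)6^j\ge0$, omitted if this is zero.
\end{itemize}
Suppose $S$ contains the set of literals $L$ and $s_j$ slack items from list $j$.
Let $t,e\in\{0,1\}$ indicate whether it contains the toggle and the filler.
Then
\[
a(S)-\alpha=6^h(|L|-t-m+1)+\sum_{j<h}6^jd_j,
\qquad d_j=|L\cap K_j|+e\,(b_j-|\tau\cap K_j|)-s_j .
\]
We have $-2\le d_j\le5$.
If $a(S)=\alpha$, the first non-zero $d_j$ would have to be divisible by $6$, so there is none.
Hence $S$ is a solution if and only if all $d_j=0$ and $|L|=m-1+t$.
In particular, the literals of a solution form a legal set.
If the solution contains $N$, the pairs $(\{\ell\},1)$ force $\tau\subseteq L$, so $L=\tau$.

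For legal $L$, let $S(L)$ consist of $L$, the first $|L\cap K_j|$ slack items of each list $j$, and the toggle if $|L|=m$.
This is a solution, and $L\subseteq L'$ implies $S(L)\subseteq S(L')$.
The set $S^*$ consisting of $\tau$, $N$ and the filler is also a solution, and it contains $S(\tau)$.
Put $S_0=S(\sigma)$.

For (1), take a shortest path $\sigma=\sigma_0,\dots,\sigma_{k-1}=\tau$, so that $k\le2^m$.
Use $A_j=S(\sigma_{j-1}\cap\sigma_j)$ and $U_j=S(\sigma_j)$ for $1\le j<k$, followed by $A_k=S(\tau)$ and $U_k=S^*$.

For (2), the literal sets along a successful zigzag are legal, run from $\sigma$ to $\tau$, and each is comparable with the next.
Comparable sets of equal size are equal.
So two successive terms of size $m$ contain a common set of size $m-1$, and differ in at most one variable.
These terms form a walk from $\sigma$ to $\tau$ through satisfying assignments.
\end{proof}

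From now on we fix the system given by Lemma~\ref{lem:zigzag}, and write
\[
\nu=-a(N)>0,\qquad \Lambda=\alpha+\sum_{i\in I}|a_i| .
\]
Thus $|a(S)-\alpha|\le\Lambda$ for every $S\subseteq I$.
Both of our landscapes have the form
\begin{equation}\label{eq:scales}
f=M\Psi+g+MR\,q\,(2t_1+2t_2-3).
\end{equation}
The \emph{coarse part} $\Psi$ and the \emph{fine part} $g$ are binary VCSPs that do not involve the variable $q$, and $|\Psi|\le8\Lambda$ everywhere.
The \emph{triggers} $t_1,t_2$ are two of their variables, and an assignment is \emph{triggered} if $t_1=t_2=1$.
We take $M$ to be one more than the sum of the absolute weights of $g$, and $R$ to be any integer with $R\ge20\Lambda$.
No weight of $g$ can cancel a weight of $M\Psi$.
So the constraint graph of $f$ consists of the edges of $\Psi$, the edges of $g$, and $qt_1,qt_2$.

\begin{lemma}\label{lem:scales}
For a fitness function of the form \eqref{eq:scales}:
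\begin{enumerate}
\item When $q=0$, a flip of another variable is uphill if and only if it raises $\Psi$, or preserves $\Psi$ and raises $g$.
\item Every local peak has $q=t_1t_2$, and every global peak is triggered.
\item The variable $q$ can rise only at a triggered assignment. From every triggered assignment, some ascent leads to a triggered peak.
\end{enumerate}
\end{lemma}
\begin{proof}
Two values of $g$ differ by less than $M$, which gives (1).
Two values of $M\Psi+g$ differ by less than $M(16\Lambda+1)<MR$.
So whenever two assignments differ in the last term of \eqref{eq:scales}, that term decides which is fitter.
It equals $0$ if $q=0$, equals $MR$ if $q=t_1=t_2=1$, and is at most $-MR$ otherwise.
This gives (2) and the first claim of (3).
For the second claim, raise $q$ if necessary and continue along any ascent; the last term stays at $MR$.
\end{proof}

\section{Long ascents: windmills}

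Our first engine is the windmill of Cohen et al.~\cite[Example 3]{CJKMV}:
\[
G_s=11^sc+\sum_{j=1}^s11^{j-1}\,\gamma(c,y_{j1},y_{j2},y_{j3},y_{j4}),
\]
where
\[
\gamma(c,y_1,y_2,y_3,y_4)=y_1+y_2+3y_3+y_4+2y_1y_2-2y_3y_4-2c\,(y_1+2y_2+2y_3+y_4).
\]
We need two of its properties.

First, $G_s$ has an ascent from the all-zero assignment that flips $c$ exactly $2^{s+1}-1$ times.
This is the ascent built in the proof of~\cite[Theorem 4]{CJKMV}.
It flips $c$ once for $s=0$, and for $s\ge1$ it runs the ascent for $s-1$ twice with one further flip of $c$ in between.

Second, when $c$ is fixed, each of the remaining pairs of variables has exactly one locally optimal state.
Up to scaling, the values at the states $00,10,01,11$ are $(0,1,1,4)$ or $(0,3,1,2)$ when $c=0$, and $(0,-1,-3,-2)$ or $(0,-1,-1,-4)$ when $c=1$.

\begin{example}\label{ex:windmill}
\textbf{(Windmill that follows zigzags)}
Take the variables of $G_{m+1}$, a pair $(u_i,v_i)$ for each item $i$, and two further pairs $(p,q)$ and $(d,d')$.
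The item pairs describe two nested sets,
\[
A=\{i:(u_i,v_i)=10\}\ \subseteq\ U=\{i:(u_i,v_i)\ne01\}.
\]
Define $f$ by \eqref{eq:scales}, with triggers $c,p$ and
\begin{align*}
\Psi&=(1-c)\big(\alpha-a(U)+3\Lambda d\big)+c\,\big(a(A)-\alpha-\nu p\big),\\
g&=(4|I|+1)\,G_{m+1}+(1-2c)\sum_{i\in I}(u_i+v_i)+p+d-d'(1+c+d).
\end{align*}
Then $|\Psi|\le4\Lambda$.
The cubic terms of $\Psi$ cancel: apart from the term $-a_i(1-c)$, item $i$ contributes $a_i$ times
\[
(1-c)(1-u_i)v_i+c\,u_i(1-v_i)=v_i+cu_i-cv_i-u_iv_i .
\]
So $f$ is a binary VCSP whose constraint graph is a windmill with centre $c$.
The pair $(d,d')$ serves only to remove a third peak.

In the initial assignment $x^0$, the items of $S_0$ are in state $00$, the other items are in state $01$, and all other variables are $0$.
Thus $U=S_0$ and $\Psi(x^0)=0$.
\end{example}

Table~\ref{tab:item} shows how an item pair behaves.
As the centre oscillates, the pair can travel around its four states without any of its own flips changing $\Psi$.

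\begin{table}[htb]
\centering
\begin{tabular}{c|cccc|c}
 & $00$ & $10$ & $11$ & $01$ & uphill flips that preserve $\Psi$\\
\hline
$c=0$ & $0$ & $1$ & $2$ & $Ma_i+1$ & $00\to10\to11$\\
$c=1$ & $0$ & $Ma_i-1$ & $-2$ & $-1$ & $11\to01\to00$
\end{tabular}
\caption{Fitness of each state of $(u_i,v_i)$, relative to the state $00$, with all other variables fixed.}
\label{tab:item}
\end{table}

\begin{theorem}\label{thm:windmill}
The landscape of Example~\ref{ex:windmill} has the following properties:
\begin{enumerate}
\item It has exactly two local peaks. One is triggered and is the unique global peak; the other is not triggered.
\item If $\dist(\sigma,\tau)<\infty$, then the global peak is accessible from $x^0$.
\item Every partial ascent from $x^0$ that visits a triggered assignment has length at least $\dist(\sigma,\tau)$.
\end{enumerate}
\end{theorem}
\begin{proof}
\textbf{The peaks.}
Fix $c$.
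Each engine pair has one locally optimal state.
By Table~\ref{tab:item}, so does each item pair: when $c=0$ it is $01$ for $a_i>0$ and $11$ for $a_i<0$, and when $c=1$ it is $10$ for $a_i>0$ and $00$ for $a_i<0$.
A peak must also have $d'=0$, hence $d=1$, and $q=cp$.
So there is one candidate peak for each value of $(c,p)$.

At $(c,p)=00$, raising $p$ is uphill.
When $d=1$, we have $\Psi\ge2\Lambda$ for $c=0$ and $\Psi\le\Lambda$ for $c=1$.
So lowering $c$ is uphill at the candidate with $(c,p)=10$, while the candidate with $(c,p)=01$ is a peak.
The candidate with $(c,p)=11$ is the only triggered one, and by Lemma~\ref{lem:scales} it is the unique global peak.

\medskip\noindent\textbf{From a zigzag to an ascent.}
Take the zigzag \eqref{eq:zigzag}.
To \emph{run the engine} means to continue the ascent of $G_{m+1}$ up to and including its next flip of $c$.
We keep $d=d'=0$, and keep $q=0$ until a triggered assignment is reached.
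Every engine flip raises $g$, because it gains at least $4|I|+1$ in the first term of $g$ and loses at most $4|I|$ in the second.
So running the engine is a partial ascent whenever its flip of $c$ preserves $\Psi$.

For $j=1,\dots,k$, round $j$ starts with $c=p=0$, with $U=U_{j-1}$, and with no item in state $11$.
This holds at $x^0$ for $j=1$.
The round has four phases:
\begin{enumerate}
\item[(a)] The items of $U_{j-1}$ are in state $00$ or $10$. Along $00\to10\to11$, move those in $A_j$ to $10$ and the others to $11$. Now $A=A_j$.
\item[(b)] Run the engine. When $c$ rises, $\Psi$ changes from $\alpha-a(U_{j-1})=0$ to $a(A_j)-\alpha=0$.
\item[(c)] The items outside $A_j$ are in state $11$ or $01$. Along $11\to01\to00$, move those in $U_j$ to $00$ and the others to $01$. Now $U=U_j$, and no item is in state $11$.
\item[(d)] Run the engine. When $c$ falls, $\Psi$ changes from $0$ to $\alpha-a(U_j)=0$.
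\end{enumerate}
All of these flips are uphill.
After round $k$, perform phase (a) once more with $A_{k+1}=U_k\setminus N$, raise $p$, and run the engine.
Raising $p$ gains $1$.
Since $N\subseteq U_k$, the value of $\Psi$ after $c$ rises is $a(U_k\setminus N)-\alpha-\nu=0$, so this flip is uphill too.
We have used $2k+1\le2^{m+2}-1$ flips of $c$, which the engine supplies.
The assignment is now triggered, and Lemma~\ref{lem:scales} gives (2).

\medskip\noindent\textbf{From an ascent to a zigzag.}
Let $x^T$ be the first triggered assignment on a partial ascent $x^0,x^1,\dots$.
By Lemma~\ref{lem:scales}, up to time $T$ we have $q=0$ and $\Psi$ does not decrease.
Raising $p$ while $c=1$ would lower $\Psi$ by $\nu$.
So step $T$ raises $c$ while $p=1$.
At this step $d=0$, since otherwise $\Psi$ would fall from at least $2\Lambda$ to at most $\Lambda$.
The sets $A\subseteq U$ at this step satisfy
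\begin{equation}\label{eq:nested}
a(A)\le a(U\setminus N)\le a(U)+\nu ,
\end{equation}
where the second inequality is tight only if $N\subseteq U$.
Therefore
\[
0\ \le\ \underbrace{\alpha-a(U)}_{\Psi(x^{T-1})}\ \le\ \underbrace{a(A)-\alpha-\nu}_{\Psi(x^T)}\ \le\ a(U)-\alpha .
\]
The second and fourth expressions are negatives of each other, so all four are zero.
Hence \eqref{eq:nested} is tight, $N\subseteq U$, and $\Psi(x^t)=0$ for every $t\le T$.

For $t<T$, let $S_t$ be the set $U$ at time $t$ if $c=0$, and the set $A$ at time $t$ if $c=1$.
In the first case $\Psi=0$ forces $d=0$, and in the second case $p=0$ by the choice of $T$.
So in both cases $\Psi=0$ says that $a(S_t)=\alpha$.
A flip of $c$ switches between the nested sets $A$ and $U$, and any other flip changes $S_t$ by at most one item.
Thus $S_0,\dots,S_{T-1}$ is a successful zigzag, and Lemma~\ref{lem:zigzag} gives (3).
\end{proof}

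\section{Long ascents: books}

In a book, the leaves become independent once the spine $z=(z_1,z_2)$ is fixed.
We will compute on the three spine values $10$, $00$ and $01$, and reserve $11$ for the global peak.
This calls for an engine that avoids $11$.

The engine combines two known ideas.
As in~\cite[Example 14]{CJKMV}, the bits of a counter are cleared in a background where they carry almost no weight.
As in the reductions of~\cite{Krentel,SY}, copies of the current state take turns in determining the fitness.

\begin{example}\label{ex:registers}
\textbf{(Exponential ascent at vertex cover number two)}
Take four registers $X_0,\dots,X_3$ of $s\ge3$ leaves each.
Write $[X]$ for the number held in binary by register $X$, and $|X|$ for its number of ones.
With $K=4s+1$, let
\begin{align*}
F_{00}&=K\big([X_0]+[X_2]\big)+|X_1|+|X_3|,\\
F_{10}&=K[X_1]+|X_2|-|X_0|-|X_3|,\\
F_{01}&=K[X_3]+|X_0|-|X_1|-|X_2|,\\
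H_s&=(1-z_1-z_2)F_{00}+z_1F_{10}+z_2F_{01}.
\end{align*}
This is a binary VCSP with constraint graph $K_{2,4s}$.
It equals $F_z$ when $z\ne11$.
When $z=11$, bit $j$ has coefficient $-K2^j$ in $X_0$ and $X_2$, and $K2^j-2$ in $X_1$ and $X_3$.
So every leaf has a non-zero coefficient at every spine value.
\end{example}

\begin{proposition}\label{prop:registers}
From the all-zero assignment, $H_s$ has a partial ascent in which the spine makes $2^{s-2}-1$ consecutive rounds $00\to10\to00\to01\to00$.
\end{proposition}
\begin{proof}
Suppose $z=00$, $[X_0]=t$ and $[X_1]=[X_2]=0$, where $t+4<2^s$.
Proceed as follows:
\begin{enumerate}
\item[(a)] At $z=00$, write $t+1$ into $X_1$. Raise $z_1$.
\item[(b)] At $z=10$, clear $X_0$ and $X_3$, and write $t+2$ into $X_2$. Lower $z_1$.
\item[(c)] At $z=00$, write $t+3$ into $X_3$. Raise $z_2$.
\item[(d)] At $z=01$, clear $X_1$ and $X_2$, and write $t+4$ into $X_0$. Lower $z_2$.
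\end{enumerate}
We write only into registers that hold zero, so each leaf flip gains $1$.
Each spine flip gains $K$ in the first term of $F_z$.
The remaining terms sum to a value in $[-2s,2s]$, so they lose at most $4s<K$.
The round ends in the situation in which it began, with $t+4$ in place of $t$.
\end{proof}

\begin{example}\label{ex:book}
\textbf{(Book that follows zigzags)}
Take the variables of $H_{m+3}$, a leaf $x_i$ for each item $i$, and two further leaves $d,q$.
Let $S=\{i:x_i=1\}$.
Define $f$ by \eqref{eq:scales}, with triggers $z_1,z_2$ and
\begin{align*}
\Psi&=2(1-z_1-z_2)\big(a(S)-\alpha+3\Lambda d\big)-(2\alpha+2\nu-1)z_1z_2,\\
g&=(|I|+1)\,H_{m+3}+(z_1-z_2)|S|+d .
\end{align*}
The constraint graph is a book with spine $z_1z_2$, and
\begin{equation}\label{eq:corners}
\Psi=\begin{cases}
2\big(a(S)-\alpha+3\Lambda d\big)&\text{if }z=00,\\
0&\text{if }z\in\{10,01\},\\
1-2\big(a(S)+\nu+3\Lambda d\big)&\text{if }z=11.
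\end{cases}
\end{equation}
Since $0\le a(S)+\nu\le\Lambda$, we have $|\Psi|\le8\Lambda$.
The initial assignment $x^0$ has $S=S_0$ and all other variables equal to $0$, so $\Psi(x^0)=0$.
\end{example}

At $z=10$ the uphill item flips are exactly the additions to $S$, and at $z=01$ they are exactly the removals.
The equation is tested as the spine passes through $00$.

\begin{theorem}\label{thm:book}
The landscape of Example~\ref{ex:book} has properties (1)--(3) of Theorem~\ref{thm:windmill}.
\end{theorem}
\begin{proof}
\textbf{The peaks.}
Every leaf has a non-zero coefficient in $f$ at every spine value, so each spine value has one candidate peak.
The three candidates with $z\ne11$ have $d=1$ and $q=0$.
With $d=1$, equation~\eqref{eq:corners} gives $\Psi\ge4\Lambda$ at $z=00$.
So the candidates at $10$ and $01$ are not peaks, and the candidate at $00$ is a peak.
By Lemma~\ref{lem:scales}, the candidate at $11$ is the unique global peak.

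\medskip\noindent\textbf{From a zigzag to an ascent.}
Take the zigzag \eqref{eq:zigzag}, and keep $d=q=0$.
Proposition~\ref{prop:registers} supplies $2^{m+1}-1\ge k+1$ rounds of the engine, of which we use rounds $j=0,\dots,k$.
In round $j$, add items while $z=10$ until $S=U_j$.
If $j<k$, then remove items while $z=01$ until $S=A_{j+1}$.
The set $S$ is a solution whenever $z=00$, so $\Psi$ stays at $0$.
Each item flip raises $g$ by $1$.
Each engine flip gains at least $|I|+1$ in the first term of $g$ and loses at most $|I|$ in the second.
So all of these flips are uphill.

In round $k$, on arriving at $z=01$, remove items until $S=N$ and then raise $z_1$.
This last flip raises $\Psi$ from $0$ to $1$ and reaches a triggered assignment.
Lemma~\ref{lem:scales} gives (2).

\medskip\noindent\textbf{From an ascent to a zigzag.}
Let $x^T$ be the first triggered assignment on a partial ascent from $x^0$.
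Up to time $T$ we have $q=0$ and $\Psi$ does not decrease.
At time $T-1$ the spine is $10$ or $01$, so $\Psi(x^t)=0$ for every $t<T$.
By \eqref{eq:corners}, at each such time with $z=00$ we have $d=0$ and $S$ is a solution.

List these solutions in order.
Two successive entries are separated by one leaf flip, by a stay at $z=10$, or by a stay at $z=01$.
In each case they are comparable, so the list is a zigzag of length less than $T$.
Let $S'$ be its last entry.

By \eqref{eq:corners}, $\Psi(x^T)\ge0$ forces $a(S)=-\nu$ at time $T$, which means $S=N$.
The set $N$ was obtained from $S'$ during a single stay at $10$ or $01$, so $S'\subseteq N$ or $S'\supseteq N$.
The former is impossible because $a(S')=\alpha>0$.
Hence the zigzag is successful, and Lemma~\ref{lem:zigzag} gives (3).
\end{proof}

\section{Consequences for structural parameters of local search}

We now draw the conclusions for both classes together.
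The \emph{gain} of a partial ascent from $x^0$ to $x$ is $f(x)-f(x^0)$, and the \emph{available gain} is $\Delta=\max f-f(x^0)$.
In Examples~\ref{ex:windmill} and~\ref{ex:book}, the number of variables $n=O(m+r)$ does not depend on $R$, so we may choose $R=20\Lambda\cdot2^n$.
The instances can then be computed in polynomial time, and their weights have $O(m+r)$ bits.

\begin{lemma}\label{lem:gap}
With this choice of $R$, a partial ascent from $x^0$ that visits no triggered assignment has gain less than $2^{-n}\Delta$.
\end{lemma}
\begin{proof}
It keeps $q=0$ and starts at $\Psi=0$, so its gain is less than $M(8\Lambda+1)\le9\Lambda M$.
Any triggered assignment with $q=1$ shows that $\Delta>M(R-9\Lambda)\ge11\Lambda M\cdot2^n$.
\end{proof}

\begin{theorem}\label{thm:pspace}
\GPA{} is PSPACE-complete for windmills and for books, even on landscapes with exactly two local peaks.
It remains PSPACE-hard under the promise that, if the global peak is not accessible, every ascent has gain less than $2^{-n}\Delta$.
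\end{theorem}
\begin{proof}
We can compute $\max f$ and then guess an ascent one flip at a time, storing only the current assignment.
So the problem is in NPSPACE, which equals PSPACE by Savitch's theorem.
By Theorems~\ref{thm:windmill} and~\ref{thm:book}, both constructions have two peaks, and the global peak is accessible if $\dist(\sigma,\tau)<\infty$.
If $\dist(\sigma,\tau)=\infty$, then no ascent visits a triggered assignment, and Lemma~\ref{lem:gap} applies.
Distinguishing these cases is PSPACE-hard~\cite{GKMP}.
\end{proof}

For an unconditional bound on ascent lengths, we need small formulas with distant solutions.
The next example is a version of the doubling construction of~\cite{GKMP}, with marker variables that keep the number of clauses linear.

\begin{example}\label{ex:formula}
Let $\varphi_0$ be the clause $\neg b_0\lor\neg e_0$.
For $s\ge1$, obtain $\varphi_s$ from $\varphi_{s-1}$ by adding four variables $b_s,e_s,y_s,w_s$ and the six clauses
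\[
b_s\to b_{s-1},\quad b_s\to\neg w_s,\quad e_s\to b_{s-1},\quad e_s\to y_s,\quad y_s\to w_s,\quad (w_s\land\neg y_s)\to e_{s-1}.
\]
Let $\sigma_s$ be the satisfying assignment in which exactly $b_0,\dots,b_s$ are true.

By induction, $\sigma_s$ is connected to a satisfying assignment $\tau_s$ with $e_s=1$.
For $s=0$, lower $b_0$ and raise $e_0$.
For $s\ge1$, lower $b_s$, walk from $\sigma_{s-1}$ to $\tau_{s-1}$, raise $w_s$ and then $y_s$, walk back to $\sigma_{s-1}$, and raise $e_s$.

Also by induction, every path of satisfying assignments between one with $b_s=1$ and one with $e_s=1$ has length at least $2^s$.
This is clear for $s=0$.
For $s\ge1$, the pair $(w_s,y_s)$ must pass between $00$ and $11$ without visiting $01$.
It therefore visits $10$, where $e_{s-1}=1$.
Both ends of the path have $b_{s-1}=1$, so each of the two resulting subpaths has length at least $2^{s-1}$.
Hence $2^s\le\dist(\sigma_s,\tau_s)<\infty$.
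\end{example}

\begin{theorem}\label{thm:long}
For windmills, and also for books, there is an infinite family of instances $(f,x^0)$ with $n$ variables, weights of $O(n)$ bits, and exactly two local peaks, such that the global peak is accessible from $x^0$ but every partial ascent from $x^0$ with gain at least $2^{-n}\Delta$ has length $2^{\Omega(n)}$.
\end{theorem}
\begin{proof}
Apply Example~\ref{ex:windmill} or~\ref{ex:book} to $(\varphi_s,\sigma_s,\tau_s)$.
Here $m=4s+2$ and $r=6s+1$, so $n=\Theta(s)$.
The global peak is accessible by property (2).
By Lemma~\ref{lem:gap}, a partial ascent with the stated gain visits a triggered assignment.
By property (3), its length is at least $2^s$.
\end{proof}

Theorem~\ref{thm:long} applies to every strict local search, however much computation it spends on choosing a flip.
On the books of that theorem, greedy local search stops within $16(n-1)$ steps~\cite[Theorem 4]{Kaz}.
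For large $n$ it must therefore stop at the lower peak, although the higher one was accessible.

The graph parameters in Theorem~\ref{thm:long} cannot be reduced.
Proposition~\ref{prop:star} rules out treedepth two and vertex cover number one, and the quadratic bound for trees~\cite{KCJ} rules out treewidth one.
The same holds for Theorem~\ref{thm:pspace} unless $\mathrm{NP}=\mathrm{PSPACE}$.
The number of peaks in Theorem~\ref{thm:pspace} is also optimal, since a sole peak is always accessible.
Finally, large weights are needed: if the weights are bounded by a polynomial in $n$, then so is the length of every ascent.

\section{Conclusion}

We asked whether the exponential ascents in starlike landscapes can always be replaced by short ones with the same destination.
They cannot.
On windmills and on books, they can be the only ascents to the higher of two peaks, and deciding whether such an ascent exists is PSPACE-complete.
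At treedepth three and at vertex cover number two, then, the known guarantees of short ascents depend on being free to choose the peak.

Our global peak on books uses the constraint on the spine to block early access, whereas the engine of Example~\ref{ex:registers} needs no such constraint.
We do not know the complexity of \GPA{} on the graphs $K_{2,n}$, where the spine edge is absent.
It would also be interesting to know whether chains of gadgets of pathwidth two and bounded degree, which have no central variable, can carry out computations in the same way.

\end{document}
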